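# The critical step-size accuracy of the PRP–LS conjugate gradient family on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Guo proved linear convergence for a family of conjugate gradient methods that joins the Polak–Ribière–Polyak and Liu–Storey formulae and takes its steps from an estimated Lipschitz constant. We determine how accurate the steps must be for this family to beat steepest descent in the worst case. We consider strictly convex quadratics with large condition number κ, a fixed relative tolerance, and exact arithmetic without restarts. If every step has relative error o(log κ/κ), then κ^{1/2+o(1)} iterations suffice in every dimension. If relative errors C log κ/κ are allowed, with C a sufficiently large absolute constant, then every member of the family can need Ω(κ) iterations in three variables. For the Liu–Storey method this happens even when all steps are shortened by the same factor. Finally, with the exact directional curvature in place of the Lipschitz estimate, the Shi–Guo line search can need Ω(κ) iterations for every fixed value of its parameters.

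*MSC:* 90C30; 65K05; 65F10

*Keywords:* Unconstrained optimization; Conjugate gradient method; Inexact line search; Lower bound

## 1. Introduction

Let $f:R^n\to R$ be a smooth function to be minimized, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Shi and Guo [18] introduced the methods

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1}$$

$$\beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{D_k},\qquad D_k=(1-u)\|g_k\|^2-u\,g_k^Td_k,\qquad u\in[0,1].\tag{2}$$

The choice $u=0$ gives the Polak–Ribière–Polyak (PRP) method [14,15], and $u=1$ gives the Liu–Storey (LS) method [12]. Their line search, a relative of the one in [8], backtracks from

$$s_k=\frac{1-c}{L_k}\cdot\frac{D_k}{\|d_k\|^2}\tag{3}$$

until

$$F_k-f_{k+1}\ge-\mu\alpha_k\Big(g_k^Td_k+\tfrac12\alpha_kL_k\|d_k\|^2\Big),\qquad g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2.\tag{4}$$

Here $c\in(\frac12,1)$ and $\mu\in(0,\frac12)$. The number $F_k\ge f_k$ is a maximum of recent function values, and $L_k$ is a secant estimate of the local Lipschitz constant. They proved global convergence, and R-linear convergence to a nondegenerate minimizer. As further problems they proposed better estimates $L_k$, a wider range of steps, and the study of $0<u<1$.

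We ask how much such improvements can do for the linear rate. Let $f$ be a strictly convex quadratic with Hessian $H$ and condition number $\kappa$. With exact steps, every member of the family is the linear conjugate gradient method [9], and it gains a fixed factor in $O(\sqrt\kappa)$ iterations. Steepest descent needs order $\kappa$ in the worst case. Any step can be written as

$$\alpha_k=(1-\varepsilon_k)\frac{-g_k^Td_k}{d_k^THd_k}.\tag{5}$$

The bound $|\varepsilon_k|\le\sigma$ is then exactly the strong Wolfe curvature condition with constant $\sigma$. The ideal value of $L_k$ is the directional curvature

$$\ell_k=d_k^THd_k/\|d_k\|^2.$$

The third estimate in [18] is $\ell_{k-1}$, apart from a safeguard. If $u=1$ and $L_k=\ell_k$, the step (3) has $\varepsilon_k=c$.

We show that the critical accuracy has order $\log\kappa/\kappa$. Consider reducing the optimality gap by a factor $\tau\le\frac12$. Below, $C$ and $C_0$ are absolute constants and $\kappa$ is large.

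- If $|\varepsilon_k|\le\sigma\le\frac1{100}\sqrt{\tau/\kappa}$, then $C\sqrt\kappa\,e^{C\sigma\kappa/\tau}\log(1/\tau)$ iterations suffice, for every $u$ and in every dimension (Theorem 3.1).
- For every $u$, errors $0\le\varepsilon_k\le C_0\log\kappa/\kappa$ can force $\Omega(\kappa\log(1/\tau))$ iterations in $R^3$. For LS, any constant error between $C_0\log\kappa/\kappa$ and $\kappa^{-2/3}$ forces $\Omega(\kappa)$ iterations on the same problem (Theorem 4.1).
- For every fixed $c\in(0,1)$ and every $u$, the method (1)–(4) with $L_k=\ell_k$ can need $\Omega(\kappa\log(1/\tau))$ iterations in $R^4$. Here the constant depends on $c$ and $u$ (Theorem 5.1).

The closest classical results are those of Crowder and Wolfe [3] and Powell [16]. They showed that a nonstandard first direction can turn finite termination on a quadratic into linear convergence. Powell [17] also observed that an overlong direction can stall the Fletcher–Reeves method. Our lower bound uses this kind of stalling. The difficulty is to produce it from the standard start, with very small errors, before the gap has been halved.

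Baptist and Stoer [2] studied local convergence under asymptotically exact searches. Greenbaum [7] and Musco, Musco and Sidford [13] proved stability of the Lanczos and conjugate gradient recurrences under sufficiently small rounding errors. Golub and Ye [6] used local orthogonality to treat inexact preconditioning. Knyazev and Lashuk [10] showed that a variable preconditioner can force the steepest descent rate. For exact searches on general strongly convex functions, examples without acceleration appear in [5,11]. To our knowledge, none of this work identifies the order in $\kappa$ of the step error at which acceleration is lost.

Section 2 gives the algorithm and its basic identities. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats fixed $c$, and Section 6 concludes.

## 2. The family with inexact steps

We make two assumptions.

**(H1).** $f(x)=\frac12x^THx$, where $H$ is symmetric with eigenvalues in $[1,\kappa]$.

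**(H2).** The steps have the form (5) with $|\varepsilon_k|\le\sigma<1$.

Translating $x$ and scaling $f$ do not affect (1), (2) and (5). Hence (H1) covers all strictly convex quadratics with condition number at most $\kappa$. The errors may depend on the run in any way.

**Algorithm (R).**

**Step 0.** Choose $x_0$ and $u\in[0,1]$. Set $d_0=-g_0$ and $k:=0$.

**Step 1.** If $g_k^Td_k\ge0$, stop.

**Step 2.** Choose $\alpha_k$ as in (H2), and compute $x_{k+1}$ and $d_{k+1}$ from (1) and (2).

**Step 3.** Increase $k$ by one and return to Step 1.

We write $P\lesssim Q$ or $P=O(Q)$ for bounds with an absolute constant, and $P\asymp Q$ if $P\lesssim Q\lesssim P$. The letter $C$ denotes an absolute constant that may change from line to line. Put

$$G_k=\|g_k\|^2,\quad p_k=-g_k^Td_k,\quad h_k=d_k^THd_k,\quad \delta_k=f_k-f_{k+1},\quad\omega_k=g_{k+1}^Tg_k,$$

$$M_k=\frac{\|d_k\|^2}{p_k^2},\qquad m_k=\frac{\beta_kp_{k-1}}{p_k},\qquad\chi_k=1-\frac{D_k}{\alpha_kh_k},\qquad T_k=\alpha_k\beta_k^2h_{k-1}.$$

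Our conventions are $m_0=m_{-1}=1$ and $\beta_0=T_0=\varepsilon_{-1}=\chi_{-1}=M_{-1}=0$. With exact steps, $m_k=1$ and $\omega_k=\chi_k=0$.

From (H1) and (5) we have

$$2f_k\le G_k\le2\kappa f_k,\qquad \delta_k=\frac{1+\varepsilon_k}2\,\alpha_kp_k=\frac{(1-\varepsilon_k^2)p_k^2}{2h_k}\le\frac1{2M_k}.\tag{6}$$

In particular, $f_k$ decreases. For $k\ge1$ it follows that

$$T_k=\frac{1-\varepsilon_{k-1}^2}{1+\varepsilon_k}\,m_k^2\,p_k\,\frac{\delta_k}{\delta_{k-1}}.\tag{7}$$

**Lemma 2.1.** *Assume (H1) and (H2). As long as the directions involved are descent directions,*

$$G_k=(1-\varepsilon_{k-1}m_k)p_k,\qquad\chi_k=\frac{(1-u)\varepsilon_{k-1}m_k-\varepsilon_k}{1-\varepsilon_k},\tag{8}$$

$$M_k=m_k^2M_{k-1}+(1+\varepsilon_{k-1}m_k)/p_k,\tag{9}$$

$$g_k^THg_k=h_k+(1-2\chi_{k-1})\beta_k^2h_{k-1},\tag{10}$$

$$\omega_k=(\varepsilon_k-\varepsilon_{k-1}m_k)p_k+\chi_{k-1}T_k,\tag{11}$$

$$\big(1+\varepsilon_k-(1-u)\varepsilon_{k-1}m_k\big)m_{k+1}=1-\omega_k/p_{k+1}.\tag{12}$$

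**Proof.** For $k=0$, (8)–(11) are immediate. Let $k\ge1$. Since $g_k^Td_{k-1}=-\varepsilon_{k-1}p_{k-1}$, we have

$$p_k=G_k+\varepsilon_{k-1}\beta_kp_{k-1},\tag{13}$$

whatever the sign of $p_k$. This gives $D_k/p_k=1-(1-u)\varepsilon_{k-1}m_k$ and (8). Squaring $d_k+g_k=\beta_kd_{k-1}$ gives (9). This last device is standard [1,4].

By (2), $g_k^THd_{k-1}=\beta_kD_{k-1}/\alpha_{k-1}$, so

$$d_k^THd_{k-1}=\chi_{k-1}\beta_kh_{k-1}.$$

Substituting $g_k=-d_k+\beta_kd_{k-1}$ now gives (10), and also

$$\omega_k=G_k+\alpha_kg_k^THd_k=G_k-(1-\varepsilon_k)p_k+\chi_{k-1}T_k,$$

which is (11). Finally, for $k\ge0$ we have $m_{k+1}D_k/p_k=(G_{k+1}-\omega_k)/p_{k+1}$. Together with (8), this proves (12). □

**Lemma 2.2.** *Assume (H1) and (H2), with $0<\tau<1$ and $\sigma\le\frac1{100}\sqrt{\tau/\kappa}$. Suppose that Algorithm (R) reaches $x_N$ with $f_N\ge\tau f_0$. Then, for $0\le k\le N$, we have $p_k>0$ and*

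$$|G_k-p_k|\le p_k/20,\qquad|\chi_k|\le2\sigma(1+|m_k|),\qquad G_k\le3\kappa\delta_k,\qquad T_k\le5\kappa\delta_k.\tag{14}$$

**Proof.** We have $p_0=G_0>0$. Suppose that $p_k>0$ and the first inequality holds for some $k<N$. Then $p_k/D_k\le20/19$, and (6) gives $G_k/G_{k+1}\le\kappa/\tau$. By (13),

$$|p_{k+1}-G_{k+1}|\le\tfrac{20}{19}\sigma\big(1+\sqrt{\kappa/\tau}\big)G_{k+1}\le G_{k+1}/47.$$

This proves positivity and the first inequality by induction.

Thus $|\varepsilon_{k-1}m_k|\le1/20$, and (8) gives both the second inequality and $|\chi_k|\le1/4$. By (10), $h_k\le\kappa G_k$ and $\beta_k^2h_{k-1}\le2\kappa G_k$. The last two inequalities now follow from (6). □

The next lemma gives a quantity that only the errors can change. Put

$$X_k=2f_kM_k,\qquad S_k=-x_k^Td_k/p_k,\qquad Y_k=1+X_k-S_k.$$

For exact steps, $X_k=S_k$ is a form of the Hestenes–Stiefel identity for the Euclidean error [9].

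**Lemma 2.3.** *Under the conditions of Lemma 2.1, we have $Y_0=1$ and*

$$\tfrac12(1+X_k)\le Y_k\le\tfrac32(1+X_k).\tag{15}$$

*With $m=m_{k+1}$ and $v=2\delta_kM_k\in[0,1]$,*

$$Y_{k+1}-Y_k=(m^2-1)(X_k-v)-(m-1)(S_k-v)+\varepsilon_km\Big(\frac{2f_{k+1}}{p_{k+1}}-\frac v{1+\varepsilon_k}\Big).\tag{16}$$

**Proof.** We have $X_0=S_0=2f_0/G_0$. Since $\|x_k\|^2\le2f_k$, we have $|S_k|\le\sqrt{X_k}\le(1+X_k)/2$, which gives (15). By (9), (1) and (6),

$$X_{k+1}=m^2(X_k-v)+\frac{2f_{k+1}(1+\varepsilon_km)}{p_{k+1}},\qquad S_{k+1}=m\Big(S_k-\frac v{1+\varepsilon_k}\Big)+\frac{2f_{k+1}}{p_{k+1}}.\tag{17}$$

Subtracting gives (16). □

## 3. Convergence rate under accurate steps

**Theorem 3.1.** *Assume (H1) and (H2), with $0<\tau\le\frac12$ and $\sigma\le\frac1{100}\sqrt{\tau/\kappa}$. Then Algorithm (R) does not stop while $f_k\ge\tau f_0$. Moreover, $f_N\ge\tau f_0$ implies*

$$N\le C\min\big\{\kappa,\ \sqrt\kappa\,e^{C\sigma\kappa/\tau}\big\}\log(1/\tau),$$

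*where $C$ is an absolute constant.*

**Proof.** The first assertion is contained in Lemma 2.2. By (6) and (14), $\delta_k\ge2f_k/(3\kappa)$, which gives the bound of order $\kappa\log(1/\tau)$.

For the other bound put

$$A=\sigma\kappa/\tau,\qquad r_k=\sigma\kappa\delta_k/f_{k+1}\quad(0\le k<N),\qquad e_k=|m_k-1|.$$

Then

$$\sigma\lesssim r_k,\qquad\sum_{k<N}r_k\le A,\qquad r_kY_k\lesssim A.\tag{18}$$

The last estimate follows from (15) and $r_kX_k=\sigma\kappa(2\delta_kM_k)f_k/f_{k+1}\le A$.

We first bound the $e_k$. By (11) and (14),

$$|\omega_k|\lesssim\sigma\kappa\delta_k(1+e_k+e_{k-1}).$$

The coefficient of $m_{k+1}$ in (12) is at least $0.9$, and it differs from $1$ by at most $\sigma(2+e_k)$. Since $p_{k+1}\ge f_{k+1}$, we obtain

$$e_{k+1}\le Cr_k(1+e_k+e_{k-1}).\tag{19}$$

Hence $1+\sum_{j\le k}e_j$ grows by a factor of at most $1+Cr_k$ at step $k$, and

$$E:=1+\sum_{j\le N}e_j\le e^{CA}.$$

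Next we bound $X_k$. By (15) and (16),

$$Y_{k+1}-Y_k\le C(\sigma+e_{k+1}+e_{k+1}^2)Y_k.$$

Using (19) and (18), we get

$$\begin{aligned}Y_{k+1}&\le Y_k+Cr_kY_k(1+e_k+e_{k-1})(1+e_{k+1})\\&\le(1+Cr_k)Y_k+CAE\,(e_{k-1}+e_k+e_{k+1}).\end{aligned}$$

Therefore $Y_k\le e^{CA}(1+3CAE^2)$ for $k\le N$. After enlarging $C$,

$$\bar X:=\max_{k\le N}X_k\le2e^{CA}.$$

In the first identity of (17), we have $X_k-v=X_k(1-\delta_k/f_k)$ and $m_{k+1}^2\ge1-2e_{k+1}$. By (14), the last term of that identity is at least $f_{k+1}/G_{k+1}$. Thus

$$f_{k+1}/G_{k+1}\le X_{k+1}-X_k+\bar X(2e_{k+1}+\delta_k/f_k).$$

Also $f_0/G_0\le X_0$ and $\sum_{k<N}\delta_k/f_k\le\log(1/\tau)$. Summing, and using (14) for the second sum, gives

$$\sum_{k<N}\frac{f_k}{G_k}\le\bar X\big(2E+\log(1/\tau)\big),\qquad\sum_{k<N}\frac{G_k}{f_k}\le3\kappa\log(1/\tau).$$

By the Cauchy–Schwarz inequality, $N^2$ is at most the product of these two sums. This proves the theorem. □

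## 4. Lower bound in three variables

Throughout this section,

$$H=\operatorname{diag}(1,9,\kappa),\qquad g_0=\big(1,\ 1,\ \sqrt{10/\kappa}\,\big)^T,\qquad x_0=H^{-1}g_0.\tag{20}$$

Write $g_k=(a_k,b_k)$ with $a_k\in R^2$, and let $\Lambda=\operatorname{diag}(1,9)$. Then

$$2f_k=a_k^T\Lambda^{-1}a_k+b_k^2/\kappa,\qquad\|a_{k+1}-a_k\|^2\le9\alpha_k^2h_k\lesssim\delta_k,\tag{21}$$

$$b_kb_{k+1}=\omega_k-a_k^Ta_{k+1}.\tag{22}$$

We assume that $q:=\sigma\kappa$ satisfies $\log\kappa\le q\le\kappa^{1/3}$. The errors are

$$\varepsilon_k=\sigma\quad(k\text{ even}),\qquad\varepsilon_k=\sigma'\quad(k\text{ odd}),\tag{23}$$

in one of two cases:

- **(a)** $\sigma'=0$, and $u\in[0,1]$ is arbitrary;
- **(b)** $\sigma'=\sigma$ and $u=1$.

In both cases $(1-u)\sigma'=0$. Hence (8) and (11) give

$$-\omega_k=(\sigma m_k-\sigma')p_k+\frac\sigma{1-\sigma}T_k\qquad(k\text{ odd}).\tag{24}$$

All limits are taken as $\kappa\to\infty$ and are uniform in $u$ and $q$. For large $\kappa$, Lemma 2.2 applies with $\tau=\frac12$ at every index with $f_k\ge f_0/2$. At these indices $p_k\asymp G_k\gtrsim1$.

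We shall show that $M_k$ gains order $q$ every two iterations until it reaches order $\kappa$. By (6), the decrease of $f$ during this growth is bounded by a harmonic sum of order $\log\kappa/q$. The growth persists because

$$J_k=\frac{b_k^2M_k}{\kappa\|a_k\|^2}$$

stays bounded away from zero at odd indices.

**Lemma 4.1.** *In both cases, for large $\kappa$ we have $m_1,m_2>0$, and*

$$f_3/f_0\to16/25,\qquad m_3=1+O(\kappa^{-1/3}),\qquad M_3\asymp q^2,\qquad J_3\asymp1.$$

**Proof.** We have $f_0\to5/9$, $p_0\to2$ and $h_0=20$. Thus

$$\alpha_0\to\tfrac1{10},\qquad\delta_0\to\tfrac1{10},\qquad a_1\to(\tfrac9{10},\tfrac1{10}),\qquad b_1^2\sim\kappa/10.$$

Since $\omega_0=\sigma p_0$, (12) gives $m_1\to1$. Hence $p_1\sim\kappa/10$, $\beta_1\sim\kappa/20$ and $M_1\to1/2$.

By (10), $h_1\sim\kappa^2/10-\kappa^2/20=\kappa^2/20$. Therefore $\alpha_1\sim2/\kappa$, $\delta_1\to1/10$ and $T_1\sim\kappa/10$. Moreover,

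$$a_2=a_1-\alpha_1\Lambda(a_1+\beta_1a_0)\to(\tfrac45,-\tfrac45),\qquad f_2/f_0\to16/25.$$

By (24), $-\omega_1\asymp q$. Then (22) gives $b_2^2\asymp q^2/\kappa\to0$, so $p_2\asymp1$. From (12) and (9) we get $m_2\asymp q$ and $M_2\asymp q^2$.

It follows that $\delta_2\lesssim q^{-2}$, so $f_3-f_2\to0$ and $a_3-a_2\to0$. By (11) and (14),

$$|\omega_2|\lesssim\sigma q+\sigma\kappa\delta_2\lesssim q^2/\kappa+1/q\to0.$$

Now (22) gives $b_2b_3\to-32/25$, and so $b_3^2\asymp\kappa/q^2$. Finally, (12) reads $(1+\sigma)m_3=1-\omega_2/p_3$. Hence $m_3=1+O(\sigma+q^2/\kappa)$, and (9) gives $M_3\asymp q^2$. These estimates imply $J_3\asymp1$. □

Fix an absolute constant $c_1>0$ such that $M_3\ge c_1q^2$ and $J_3\ge2c_1$ for large $\kappa$. Call an odd index $k\ge3$ *regular* if

$$f_k\ge0.6f_0,\qquad M_k\ge c_1q^2,\qquad J_k\ge c_1,\qquad|m_k-1|\le\kappa^{-1/4}.$$

By Lemma 4.1, the index $3$ is regular.

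**Lemma 4.2.** *There are absolute constants $c_2,C_2>0$ such that, for large $\kappa$ and every regular $k$,*

$$\delta_k+\delta_{k+1}\le C_2/M_k,\qquad m_{k+1}=1+o(1),\qquad m_{k+2}=1+O(\sigma),\tag{25}$$

$$M_{k+2}\ge M_k+c_2q-C_2\sigma M_k,\tag{26}$$

$$J_{k+2}\ge J_k\,(1-C_2\sigma-C_2/M_k).\tag{27}$$

**Proof.** Put $M=M_k$ and $R=\kappa/M$. By (14) and (6),

$$b_k^2\le G_k\le3\kappa\delta_k\le3R/2.$$

Thus $b_k^2/\kappa\to0$, and (21) gives $\|a_k\|\asymp1$. The condition $J_k\ge c_1$ now gives $b_k^2\gtrsim R$. Consequently,

$$b_k^2\asymp p_k\asymp R\gtrsim1,\qquad\delta_k\asymp1/M.$$

By (9),

$$\beta_k^2h_{k-1}\ge\beta_k^2\|d_{k-1}\|^2=p_k^2m_k^2M_{k-1}=p_k^2(M-O(1)).$$

Hence $T_k\gtrsim\delta_kp_kM\asymp R$, while (14) gives $T_k\lesssim R$. Since $-\kappa^{-1/4}\sigma\le\sigma m_k-\sigma'\le2\sigma$, (24) yields

$$w:=-\omega_k\asymp\sigma R=q/M=o(1).\tag{28}$$

As $\delta_k\to0$, we have $f_{k+1}\ge f_0/2$ and $\gamma:=\|a_{k+1}\|^2\asymp1$. By (22), $b_{k+1}^2\lesssim1/R$. Thus $G_{k+1}=\gamma+O(1/R)$ and $p_{k+1}\asymp1$.

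Equation (12) first gives $m_{k+1}=1+o(1)$. Then (8) gives $1/p_{k+1}=1/\gamma+O(\sigma+1/R)$. Using (12) again, together with $w/R\asymp\sigma$, we obtain

$$m_{k+1}=(1+w/\gamma)(1+O(\sigma)).$$

In particular, $M_{k+1}\gtrsim M$, $\delta_{k+1}\lesssim1/M$ and $f_{k+2}\ge f_0/2$. By (7), $T_{k+1}\lesssim1$. So (11) gives $\omega_{k+1}=O(\sigma)$, and (12) gives $m_{k+2}=1+O(\sigma)$. This proves (25).

By (9),

$$M_{k+2}\ge m_{k+1}^2m_{k+2}^2M\ge(1+w/\gamma)^2(1-C\sigma)M.\tag{29}$$

Together with (28), this proves (26).

For (27), note that for $j=k,k+1$,

$$0\le\|a_j\|\|a_{j+1}\|-a_j^Ta_{j+1}\le\tfrac12\|a_{j+1}-a_j\|^2\lesssim1/M.$$

Also $\|a_k\|\|a_{k+1}\|=\gamma+O(M^{-1/2})$, and $wM^{-1/2}\lesssim1/M$ because $M\gtrsim q^2$. Dividing two consecutive instances of (22) therefore gives

$$\frac{b_{k+2}}{b_k}=\frac{a_{k+1}^Ta_{k+2}-\omega_{k+1}}{a_k^Ta_{k+1}+w}=\frac{\|a_{k+2}\|}{\|a_k\|}\cdot\frac{1+O(\sigma+1/M)}{1+w/\gamma}.$$

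Square this and multiply by (29). The factors $1+w/\gamma$ cancel, and (27) follows. □

**Lemma 4.3.** *There are absolute constants $\theta>0$ and $C_0\ge1$ with the following property. If $\kappa$ is large and $C_0\log\kappa\le q\le\kappa^{1/3}$, then some odd $K\ge5$ satisfies*

$$f_K\ge0.6f_0,\qquad M_K>\theta\kappa,\qquad m_{K-1}=1+o(1),\qquad m_K=1+O(\sigma).$$

*Moreover, $m_k>0$ for all $k\le K$.*

**Proof.** Take $\theta=c_2/(8C_2)$ and $C_0=\max\{1,400C_2/c_2\}$. Suppose that the indices $k=3,5,\dots,2j+1$ are regular and satisfy $M_k\le\theta\kappa$. This holds for $j=1$ by Lemma 4.1.

By (26), $M_{k+2}\ge M_k+c_2q/2$ at each of these indices. Since $q\to\infty$, we get $M_{2i+1}\ge ic_2q/2$ for $1\le i\le j$. It follows that

$$j\sigma\le\frac{2\theta}{c_2},\qquad j\le\kappa,\qquad C_2\sum_{i=1}^j\frac1{M_{2i+1}}\le\frac{2C_2(1+\log\kappa)}{c_2q}\le0.01.$$

By (25) and (27),

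$$f_{2j+3}\ge f_3-0.01\ge0.6f_0,\qquad J_{2j+3}\ge J_3\big(1-\tfrac14-0.01\big)\ge c_1.$$

The other two regularity conditions follow from (25) and (26), so $2j+3$ is regular. Since $j$ is bounded, there is a first regular index $K$ with $M_K>\theta\kappa$. The remaining assertions follow from (25) and Lemma 4.1. □

**Theorem 4.1.** *There are absolute constants $C_0,C,c_0>0$ such that the following hold for problem (20) and all sufficiently large $\kappa$.*

*(a) For every $u\in[0,1]$ there are errors $0\le\varepsilon_k\le C_0\log\kappa/\kappa$ for which Algorithm (R) generates an infinite sequence with*

$$f_k\ge0.55\,(1-C/\kappa)^kf_0\qquad(k\ge0).$$

*(b) Let $u=1$ and $\varepsilon_k=\sigma$ for all $k$, where $C_0\log\kappa/\kappa\le\sigma\le\kappa^{-2/3}$. Then $f_k\ge0.55f_0$ for all $k\le c_0\kappa$.*

*In these ranges of $k$, we have $\beta_{k+1}>0$, and the steps satisfy (4) for all $c\in(0,1)$, $\mu\in(0,\frac12)$ and $L_k>0$.*

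**Proof.** Use (23) for $k<K$, where $K$ comes from Lemma 4.3. In case (a), take $\sigma=C_0\log\kappa/\kappa$.

Suppose that $k\ge K$ and

$$f_k\ge0.55f_0,\qquad M_k\ge\theta\kappa/2,\qquad|m_{k-1}|,|m_k|\le2.\tag{30}$$

Then (6) and (14) give $\delta_k\le1/(\theta\kappa)$, $p_k\lesssim1$, $T_k\lesssim1$ and $p_{k+1}\gtrsim1$. By (11) and (12),

$$m_{k+1}=1+O(\sigma).\tag{31}$$

(a) Take exact steps for $k\ge K$. Two applications of (31) show that (30) holds at $K+2$.

For $k\ge K+2$, (8) and (11) give $\omega_k=0$. As long as $g_{k+1}\ne0$, we thus have $p_{k+1}=G_{k+1}$ and $m_{k+1}=1$, and (16) gives $Y_{k+1}=Y_k$. By (15), $X_k\gtrsim\kappa$. By (6),

$$\delta_k\le f_k/X_k\le Cf_k/\kappa.$$

In particular, $g_{k+1}\ne0$, so the induction continues. This proves (a).

(b) We prove (30) by induction for $K\le k\le K+\theta\kappa/50$. Suppose that it holds for the indices $j=K,\dots,k$, and put

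$$\rho_j=\frac{p_j\delta_j}{p_{j+1}\delta_{j-1}}.$$

By (7), $T_j/p_{j+1}=(1-\sigma)m_j^2\rho_j$, so $\rho_j\lesssim1$. Equations (11), (12) and (31) give

$$(1+\sigma)m_{j+1}=1+\sigma(m_j-1)\frac{p_j}{p_{j+1}}+\sigma m_j^2\rho_j=1+\sigma\rho_j+O(\sigma^2).$$

Hence

$$\log m_{j+1}=\sigma(\rho_j-1)+O(\sigma^2)\ge\sigma\log\rho_j-C\sigma^2.$$

The product of the $\rho_j$ telescopes to $p_K\delta_k/(p_{k+1}\delta_{K-1})$, which is $\gtrsim\kappa^{-2}$ by (6) and (14). Therefore

$$\sum_{j=K}^k\log m_{j+1}\ge-C(\sigma\log\kappa+\sigma^2\kappa)=-o(1).$$

By (9), $M_{k+1}\ge M_K/2\ge\theta\kappa/2$. If $k+1\le K+\theta\kappa/50$, then also

$$f_{k+1}\ge0.6f_0-1/50\ge0.55f_0.$$

This completes the induction and proves (b), with $c_0=\theta/50$.

In both cases all the $m_k$ concerned are positive and $\varepsilon_k\ge0$. Thus $\beta_{k+1}>0$, $p_{k+1}\ge G_{k+1}$ by (8), and $\delta_k\ge\alpha_kp_k/2$ by (6). These inequalities imply (4). □

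The same runs therefore belong to the truncated methods PRP+ and LS+, for $u=0$ and $u=1$ respectively. The run in (b) is that of the method (1)–(4) with $u=1$, $L_k=\ell_k$ and $c=\sigma$.

Let $N_u(\kappa,\sigma,\tau)$ be the supremum of the indices $N$ with $f_N>\tau f_0$. The supremum is taken over all dimensions and all runs of Algorithm (R) under (H1) and (H2). Theorems 3.1 and 4.1(a) give the following threshold.

**Corollary 4.1.** *Fix $\tau\in(0,\frac12]$ and let $\kappa\to\infty$. Uniformly in $u\in[0,1]$,*

$$\begin{aligned}
N_u(\kappa,\sigma,\tau)&=O(\sqrt\kappa)&&\text{if }\sigma\le1/\kappa,\\
N_u(\kappa,\sigma,\tau)&\le\kappa^{1/2+o(1)}&&\text{if }\sigma=o(\log\kappa/\kappa),\\
N_u(\kappa,\sigma,\tau)&=\Omega(\kappa)&&\text{if }C_0\log\kappa/\kappa\le\sigma<1.
\end{aligned}$$

*Here the implied constants may depend on $\tau$.*

## 5. Exact curvature with fixed parameters

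Theorem 4.1(b) concerns values of $c$ that tend to zero with $1/\kappa$. A periodic example covers every fixed $c$, including the range used in [18].

**Theorem 5.1.** *Fix $c\in(0,1)$, $u\in[0,1]$ and $\mu\in(0,\frac12)$. There is a constant $\Gamma=\Gamma(c,u)>0$ with the following property. For every sufficiently large $\kappa$, there are a positive definite quadratic form on $R^4$ with condition number $\kappa$ and a starting point for which the method (1)–(4), with $L_k=\ell_k$, accepts every initial step and satisfies*

$$f_{2j}=r^{2j}f_0\quad(j\ge0),\qquad r=1-\frac{\Gamma+o(1)}\kappa.$$

**Proof.** Put $t=1-c$, so that $s_k=tD_k/h_k$. For small $\eta>0$ and $r\le1$ close to $1$, define

$$\beta=\frac{r^2-c^2}{c(1-tu)-\eta},\qquad\alpha=\frac\eta{c\beta},\qquad P(\lambda)=1-\lambda-\alpha\lambda(1+\beta-\lambda).$$

We first construct a probability measure $\nu$, with positive weights on four distinct roots of $P^2=r^2$, such that

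$$\int\lambda\,d\nu=t,\qquad\int P\,d\nu=c+\eta,\qquad\int(1-\lambda)P\,d\nu=r^2.\tag{32}$$

These conditions say that the set $\{P=\pm r\}$ has

$$\text{mass }\ \tfrac12\Big(1\pm\frac{c+\eta}r\Big)\quad\text{and first moment }\ \tfrac12\Big(t\pm\frac{c+\eta-r^2}r\Big).$$

Let $\lambda_\pm$ be the quotient of the first moment by the mass. Since $P$ is a strictly convex quadratic, the measure exists if both masses are positive and $P(\lambda_\pm)<\pm r$.

At $r=1$ and for small $\eta$, both masses are positive, and

$$\lambda_+=\frac\eta{1+c+\eta}\in(0,1),\qquad\lambda_-=2+\frac\eta{t-\eta}.$$

Clearly $P(\lambda_+)<1$. As $\eta\to0$, $\beta$ tends to a limit $\beta_*\ge(1-c^2)/c$, and

$$-\frac{P(\lambda_-)+1}\alpha\ \longrightarrow\ \frac{c\beta_*}t+2\beta_*-2\ \ge\ (1+c)+2(1-c)-2>0.$$

Fix a sufficiently small $\eta$. By continuity, $\nu$ exists for all $r<1$ close to $1$. Its four nodes are positive, because $P\ge1$ on $(-\infty,0]$.

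Let $H$ be the diagonal matrix of the nodes, and let the squared components of $g_0$ be the weights. Then $G_0=1$ and $h_0=t$, so $s_0=1$ and $g_1=(I-H)g_0$. The first two conditions in (32) give $\int\lambda^2d\nu=\beta+t$. Hence

$$\beta_1=\beta,\qquad G_1=c+\beta,\qquad p_1=c+\beta+c\beta,\qquad D_1=c+\beta+uc\beta.$$

Since $d_1=-((1+\beta)I-H)g_0$, (32) and the definition of $\beta$ give

$$\alpha h_1=\int(1-\lambda-P)(1+\beta-\lambda)\,d\nu=p_1-r^2-\beta(c+\eta)=tD_1.$$

Thus $s_1=\alpha$ and $g_2=P(H)g_0$. Now $G_2=r^2=g_2^Tg_1$, so $\beta_2=0$ and $d_2=-g_2$. Each component of $g_2$ is $\pm r$ times the corresponding component of $g_0$. The two steps therefore repeat, and $f_{2j}=r^{2j}f_0$.

Along the run, $p_k\ge G_k$ and $s_kh_k=tD_k\le p_k$. Hence $\delta_k\ge s_kp_k/2$, and both tests in (4) accept $s_k$.

Finally, let $r\uparrow1$, and evaluate $\alpha$ and $B=1+\alpha+\alpha\beta$ at $r=1$. The smallest node is asymptotic to $(1-r)/B$, and the largest tends to $B/\alpha$. The condition number $\kappa(r)$ is continuous and satisfies

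$$(1-r)\kappa(r)\to\Gamma:=B^2/\alpha.$$

It therefore takes every sufficiently large value. □

## 6. Conclusion

On convex quadratics at a fixed tolerance, the critical relative step error for the PRP–LS family has order $\log\kappa/\kappa$. Errors of smaller order preserve the complexity exponent $1/2$. A sufficiently large constant multiple permits the exponent $1$ of steepest descent, for every $u$. Thus no guarantee of a fixed relative step accuracy can, by itself, improve the linear rate in [18] to an accelerated one. Exact knowledge of the directional curvature does not achieve this in (3) for any fixed $c$ either.

We have not determined the exact complexity for errors between $1/\kappa$ and $C_0\log\kappa/\kappa$. The lower bounds concern prescribed errors or the ideal estimate $\ell_k$; they do not describe individual runs with the delayed secant estimates of [18]. It also remains open how restarts change the threshold.
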